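# How Close Can Efficient Outlier Counting Come to Smooth Sensitivity?

Claude

*Autonomous unpublished manuscript*

## Abstract

Okada, Fukuchi, Kakizaki and Sakuma release counts of distance-based outliers with noise proportional to an upper bound on the smooth sensitivity. Evaluating their bound can take exponential time, and they ask for a faster method. We study how well any polynomial-time mechanism can do on $N$ records.

Our main result is a conditional lower bound. It applies when a constant privacy budget is shared among $N^{2a}$ subspaces, or when one count is released with $\epsilon=N^{-a}$, for any sufficiently small $a>0$. On counts with smooth sensitivity $N^{O(a)}$, an inefficient mechanism has error $N^{O(a)}$. If planted clique and planted dense subhypergraph are hard, every efficient mechanism has error $N^{1/2-\eta}$ on some such counts. Replacing the second assumption by one about noisy constraint satisfaction raises this to $N^{1-\eta}$, nearly the error of always answering zero.

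The restriction on the budget is necessary. For one count, constant $\epsilon$ and polynomially small $\delta$, we give a polynomial-time mechanism whose error is at most $N^\eta$ times the exact smooth sensitivity, in every dimension and without assumptions.

## 1 Introduction

A record is a distance-based outlier if fewer than $k$ other records lie within distance $r$ of it. In high dimension, moving one record can change the number of outliers drastically. Okada et al. [1] therefore adapt the noise to the database, using the smooth sensitivity framework [2].

Their method leaves room for two improvements. Its search over subsets of records could be made faster, and its upper bound could be brought closer to the true smooth sensitivity. We ask how far both improvements can be made together. Hardness of computing the smooth sensitivity would not settle this question, because a mechanism need not compute it. Our lower bound covers all polynomial-time mechanisms.

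### 1.1 Related Works

Several general mechanisms adapt to the behavior of a statistic near its input. The shifted inverse mechanism [3] and the privacy wrappers of [4, 5] look only at deletions. In their generic form they examine $N^{\Theta(\log N/\epsilon)}$ subsets. Linder et al. [5] prove a corresponding lower bound for black-box functions, which does not apply to an explicit statistic. Cummings and Durfee [6] prove NP-hardness of their sensitivity preprocessing when the function is part of the input. For the number of connected components, Kalemaj et al. [7] give an efficient mechanism whose error depends on the sensitivity over all induced subgraphs, rather than only nearby ones.

Computational barriers to privacy are known for synthetic data [8], cryptographically defined counting queries [9], coresets [10], and high-dimensional estimation [11]. Approximating the densest ball of a given radius within some constant factor is NP-hard [12]. We know of no earlier computational lower bound for private outlier counts, and no earlier polynomial-time mechanism with the guarantee of Theorem 2.

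Our proofs borrow several ideas. The last step of the lower bound is the fingerprinting argument of [13, 14], which Ullman [9] also combines with computational indistinguishability. Hiding a direction by means of a planted clique follows Berthet and Rigollet [15]. The upper bound uses propose-test-release [16] on a large stable subset, as in [4], and a counting argument in the style of Friedgut and Kahn [17].

### 1.2 Our Contribution

**A lower bound for efficient mechanisms.** Theorem 1 separates efficient from inefficient outlier counting by a factor of $N^{1/2-\eta}$ under two established average-case assumptions. With a less studied assumption the factor is $N^{1-\eta}$, and the exponent one cannot be increased. The theorem holds for every fixed $k$ and for records with entries in $\{-1,0,1\}$.

**An efficient mechanism for a single count.** Theorem 2 comes within a factor $N^\eta$ of the smooth sensitivity when $\epsilon$ is constant. On some databases this improves the error of [1] by a nearly linear factor.

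## 2 Differential Privacy

A database is a list $X\in(\mathbb R^d)^N$. Let $\mathrm{dist}(X,X')$ be the number of positions in which two databases differ. A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[\mathcal A(X)\in E]\le e^\epsilon\Pr[\mathcal A(X')\in E]+\delta$$
for all events $E$ whenever $\mathrm{dist}(X,X')=1$.

The local sensitivity and the $\beta$-smooth sensitivity of a statistic $q$ are
$$LS_q(X)=\max_{\mathrm{dist}(X,X')=1}|q(X)-q(X')|,\qquad S^*_{q,\beta}(X)=\max_{X'}e^{-\beta\,\mathrm{dist}(X,X')}LS_q(X').$$
Take $\beta=\epsilon/(4(1+\ln(2/\delta)))$. Adding Gaussian noise with standard deviation $5\sqrt{2\ln(2/\delta)}\,S^*_{q,\beta}(X)/\epsilon$ is then $(\epsilon,\delta)$-differentially private ([2]; see [1, Theorem 2]).

## 3 Problem Statement

### 3.1 Outlier Counts

The threshold $k\ge1$ is fixed throughout. Two records are *adjacent* if they have different indices and Euclidean distance at most $r$. Coincident records are thus adjacent, as in the proof of [1, Theorem 4]. An *outlier* is adjacent to fewer than $k$ records, and $q(X)$ is the number of outliers.

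For a set $F$ of coordinates, called a subspace, $q_F$ is the count after projection onto $F$. The normalization of distances by $\sqrt{|F|}$ in [1] only rescales $r$.

**Definition 1.** A mechanism answering counts in subspaces $F_1,\dots,F_m$ is *$(\beta,\sigma,E)$-accurate* if, for every $X$ and $j$ with $S^*_{q_{F_j},\beta}(X)\le\sigma$,
$$\Pr\big[|\mathcal A_j(X)-q_{F_j}(X)|\le E\big]\ge 2/3.$$

Nothing is required of a count whose smooth sensitivity is large.

### 3.2 Hardness Assumptions

Two sequences of distributions are *indistinguishable* if every randomized polynomial-time test has advantage $o(1)$. Constants in the assumptions are rational. "With high probability" means with probability $1-o(1)$.

**Assumption A (planted clique).** Fix $\rho\in(0,1/2]$ and $\zeta\in(1/2,1)$. The graph $G(v,\rho)$ is indistinguishable from $G(v,\rho)$ with a clique added on a set containing each vertex independently with probability $v^{-\zeta}$.

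This is the planted clique hypothesis at every constant density, as used in [18]. The version with a fixed clique size implies this one, by restriction to a slightly smaller vertex set.

**Assumption B (planted dense subhypergraph).** Fix an integer $\ell$ and $2<\alpha<\ell-2$. The following $\ell$-uniform hypergraphs on $[n]$ are indistinguishable.

- *Null:* each edge appears independently with probability $n^{\alpha-\ell}$.
- *Planted:* a hidden set $P$ contains each vertex independently with probability $n^{-1/2}$. Inside $P$, the edge probability is raised to $n^{(\alpha-\ell)/2-1}$.

These parameters are on the hard side of the log-density threshold. Dhawan, Mao and Wein [19, Theorem 2.2] prove that polynomial tests of degree $n^{o(1)}$ fail there.

**Assumption C (noisy planted constraints).** Fix $\xi\in(0,1/4]$ and positive integers $h\le\ell$. Let $Q\in[n^\xi,2n^\xi)$ be a power of two, let $n_0=\lfloor n/Q\rfloor$, and fix distinct $\gamma_1,\dots,\gamma_\ell\in\mathbb F_Q$. A sample consists of uniformly random distinct $i_1,\dots,i_\ell\in[n_0]$ and labels $y_1,\dots,y_\ell\in\mathbb F_Q$. The following are indistinguishable given at most $n_0^{h/4}$ samples.

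- *Null:* all labels are independent and uniform.
- *Planted:* a uniform secret $s\in\mathbb F_Q^{n_0}$ is drawn once. Each sample is null with probability $1/2$. Otherwise $y_t=s_{i_t}+\omega_t f(\gamma_t)$, for a fresh uniform polynomial $f$ of degree less than $h$ and fresh uniform nonzero $\omega_t$. Neither $f$ nor $\omega$ is revealed.

For every secret, the labels of a sample are $h$-wise uniform. Assumption C is our large-alphabet analogue of the conjecture of Feldman, Perkins and Vempala [20, Conjecture 1.5]. The sum-of-squares lower bounds of [21], which allow arbitrary alphabets, give related evidence. It has been studied less than A and B, and we use it only to raise the exponent from $1/2$ to $1$.

## 4 Lower Bound for Efficient Counting of Outliers

**Theorem 1.** *Let $\kappa=1/2$ under Assumptions A and B, and let $\kappa=1$ under Assumptions A and C. Fix $\eta>0$ and a sufficiently small rational $a>0$. Let $m=m(N)\le N$ be efficiently computable, and suppose*
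$$\epsilon\le1,\qquad \sqrt m/\epsilon\ge N^a,\qquad \delta\le 1/N,\qquad \beta=N^{-a}/\ln^2N.$$
*Then no polynomial-time $(\epsilon,\delta)$-differentially private mechanism for $m$ subspaces is $(\beta,N^{9a},N^{\kappa-\eta})$-accurate. This holds even for disjoint subspaces of dimension at most $N^{7a}$ and records with entries in $\{-1,0,1\}$.*

The obstacle is computational. Suppose $\sqrt m/\epsilon=\Theta(N^a)$ and $\delta=1/N$. By advanced composition [22], each count may use the Gaussian mechanism of Section 2 with privacy parameters $\Theta(N^{-a}/\sqrt{\ln N})$ and $\delta/(2m)$. The resulting smoothing parameter exceeds $\beta$. This gives an inefficient mechanism that is $(\beta,N^{9a},N^{11a})$-accurate.

For the proof we construct a database in which a few *guard* records keep many other records from being outliers. A hypergraph conceals which guards matter, so the database looks stable. Once those guards are removed, planted cliques conceal where new guards could be placed, so the database again looks stable. An efficient accurate mechanism must report the large change between the two counts, which violates privacy.

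### 4.1 Hiding the Guards That Matter

**Lemma 1.** *Assume B with $\kappa=1/2$, or C with $\kappa=1$. There is $\xi\in(0,1/2]$, depending only on $\eta$, with the following property. For every sufficiently large rational $\alpha$, there are a constant $\ell$ and efficiently samplable null and planted distributions of pairs $(H,P)$. Here $H$ is a list of $\ell$-subsets of $[n]$ and $P\subseteq[n]$. The two distributions of $H$ are indistinguishable. In the null case $P=\emptyset$, and in the planted case $\mathbb E|P|\le n^{1-\xi}$. With high probability:*

1. *$H$ has at most $n^\alpha$ edges.*
2. *In the planted case, at least $M=n^{(\kappa-\eta/2)\alpha}$ edges lie inside $P$.*
3. *For every $U\subseteq[n]$ of size at most $T=\lfloor n^{1-\xi/4}\rfloor$, fewer than $n$ edges satisfy $\emptyset\ne e\setminus P\subseteq U$.*

*Proof.* In both constructions, choose an even $\ell\ge16\alpha/\xi$.

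Under B, take $\xi=1/2$ and the hypergraphs of the assumption. Chernoff bounds give item 1 and show that $P$ contains $\Theta(n^{\alpha/2-1})$ edges. Item 2 follows when $\alpha>2/\eta$.

Under C, take a rational $\xi\le\min(1/4,\eta/20)$, put $h=\lceil8\alpha\rceil$, and draw $\lfloor n^\alpha\rfloor\le n_0^{h/4}$ samples. Identify $[n_0]\times\mathbb F_Q$ with a subset of $[n]$. Each sample gives the edge $\{(i_t,y_t):t\le\ell\}$, and in the planted case $P=\{(i,s_i):i\le n_0\}$. Structured samples with $f=0$ lie inside $P$. With high probability there are $\Omega(n^\alpha Q^{-h})=\Omega(n^{(1-9\xi)\alpha})$ of them, which gives item 2.

An edge counted in item 3 is not contained in $P$. It has at least $\ell/2$ vertices in $P$, or at least $\ell/2$ vertices in $U\setminus P$.

The expected number of edges of the first kind is $O(n^{\alpha-\xi\ell/2})=o(1)$. Under C, only null samples contribute to this number, because a nonzero $f$ has fewer than $h\le\ell/2$ roots.

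For the second kind, fix $P$ and $U$. Their number is a sum of independent indicators with mean $O(n^\alpha(T/n)^{\ell/2})\le1$. Under C this holds because, given the secret, $f$ and the earlier positions of a sample, the next position equals any specified vertex outside $P$ with probability $O(1/n)$. A sum of independent indicators with mean at most one reaches $n$ with probability at most $1/n!$. A union bound over the $2^n$ sets $U$ completes the proof. ∎

### 4.2 Construction of the Databases

Apply Lemma 1 with $\alpha=(1-\xi/3)/a$, and discard any edges beyond the first $n^\alpha$. Set
$$N=\lceil2n^\alpha\rceil,\qquad \nu=n^2,\qquad K=\lfloor(\xi/25)\log_2n\rfloor,\qquad R=K^24^K\le n^{\xi/10}.$$
Inequalities are asserted for large $n$. Note that $n\le N^{6a/5}$.

We first describe one subspace. It has $nR$ blocks of coordinates, indexed by $(u,t)\in[n]\times[R]$. Each block is a $\nu\times\nu$ matrix. Put
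$$d=nR\nu^2\le N^{7a},\qquad D=\ell R\nu^2,\qquad r^2=D-K^2.$$

Let $\rho>0$ be a constant, chosen in Lemma 3. A *null graph* is a sample of $G(\nu,\rho)$. A *planted graph* also has a clique, which each vertex joins independently with probability $n^{-8/5}$.

For a graph $G$ on $[\nu]$, define a random sign matrix $\Phi_G$ as follows. Draw independent uniform $z,z'\in\{\pm1\}^\nu$. Entry $(i,i')$ is $z_iz'_{i'}$ if $\{i,i'\}$ is an edge of $G$. Every other entry is a fresh uniform sign.

Given $H$ and independent graphs $G_1,\dots,G_n$, the database lists the following records in order.

- **Guards.** For each $u$, choose disjoint $K$-subsets $A_u,B_u$ of the planted clique of $G_u$. Guard $w_{u,t}$ is the indicator of $A_u\times B_u$ in block $(u,t)$ and is zero elsewhere. If the clique is too small, the guard is zero.
- **Points.** For each edge $e$, the point $x_e$ has an independent copy of $\Phi_{G_u}$ in every block $(u,t)$ with $u\in e$. Its other blocks are zero.
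- **Padding.** Zero vectors bring the number of records to $N$.

Every point has squared norm $D$. Therefore, for any center $c$,
$$\|c-x_e\|\le r\iff 2\langle c,x_e\rangle\ge\|c\|^2+K^2. \tag{1}$$
In particular, this condition forces $c\ne0$ and $\langle c/\|c\|,x_e\rangle\ge K$.

We use four distributions of databases. The graphs $G_u$ with $u\notin P$ are always planted, and their guards are always present.

| | Hypergraph | $G_u$ for $u\in P$ | Guards of $u\in P$ |
|---|---|---|---|
| $X^0$ | null | none, as $P=\emptyset$ | none |
| $X^1$ | planted | planted | present |
| $X^2$ | planted | planted | replaced by zero |
| $X^3$ | planted | null | replaced by zero |

**Lemma 2.** *$X^0$ is indistinguishable from $X^1$, and $X^2$ is indistinguishable from $X^3$.*

*Proof.* The first two are produced from $H$ by the same efficient procedure, which does not use $P$.

For the second pair, take a challenge graph from Assumption A with $v=n^3$ and $\zeta=8/15$. Split its vertices into $n$ groups of size $\nu$. The induced graphs are independent, and they are either all null or all planted. Sample a planted pair $(H,P)$. Use the induced graphs for $u\in P$, and sample planted graphs with known cliques for $u\notin P$.

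The points depend only on the graphs. Cliques are needed only for the guards of $u\notin P$. We can thus build the database, and its distribution is $X^3$ or $X^2$ according to the challenge. ∎

### 4.3 Smooth Sensitivity of the Construction

We use the following consequence of Latała's moment estimate [23]. For an integer $p\ge2$, let $\mathcal B_p=\{x:\|x\|_\infty\le1,\ \|x\|_2^2\le p\}$. For every real matrix $C$ and independent uniform sign vectors $z,z'$,
$$\|z^\top Cz'\|_{L_p}\le C_0\Big(\sup_{x,y\in\mathcal B_p}x^\top Cy+\sqrt p\,\|C\|_F\Big), \tag{2}$$
where $C_0$ is an absolute constant.

**Lemma 3.** *If $\rho$ is sufficiently small, then with high probability in $X^3$, every ball of radius $r$ contains fewer than $d$ of the points $x_e$ with $e\subseteq P$.*

*Proof.* Put $p=\lceil\log_2N\rceil$, $C_1=3C_0+1$ and $\lambda=\lfloor K^2/(16C_1^2p)\rfloor$. Both $p$ and $\lambda$ are $\Theta(\log n)$, with constants independent of $\rho$. We can therefore choose a constant $\rho$ such that $(3\rho p/\lambda)^\lambda\le n^{-4}$.

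*The null graphs are locally sparse.* For $1\le s\le2p$, the probability that some $s$ vertices of a given null graph span at least $\lambda s$ edges is at most
$$\nu^s\binom{\binom s2}{\lambda s}\rho^{\lambda s}\le\big(n^2(3\rho p/\lambda)^\lambda\big)^s\le n^{-2s}.$$
With high probability no such set occurs in any $G_u$ with $u\in P$. Fix such graphs, and fix $(H,P)$.

*One direction.* Fix a unit vector $c$ and an edge $e\subseteq P$. Let $G$ be the disjoint union of the graphs used in the $\ell R$ nonzero blocks of $x_e$. Then $\langle c,x_e\rangle$ is the sum of two terms:

- a form $z^\top Cz'$, where $C$ is supported on adjacent pairs of $G$ and $\|C\|_F\le1$;
- a linear form in independent signs, with coefficient norm at most one.

Any $2p$ vertices of $G$ span at most $2\lambda p$ edges. Hence any two sets of size at most $p$ have at most $4\lambda p$ ordered adjacent pairs between them. For $x\in\mathcal B_p$, the vector $(x_i^2)$ is a convex combination of indicators of sets of size at most $p$. By Cauchy–Schwarz, all $x,y\in\mathcal B_p$ therefore satisfy
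$$x^\top Cy\le\Big(\sum_{(i,i')\text{ adjacent}}x_i^2y_{i'}^2\Big)^{1/2}\le2\sqrt{\lambda p}.$$
Apply (2) to the first term and Khintchine's inequality to the second:
$$\|\langle c,x_e\rangle\|_{L_p}\le C_0(2\sqrt{\lambda p}+\sqrt p)+\sqrt p\le C_1\sqrt{\lambda p}\le K/4.$$
Markov's inequality gives $\Pr[\langle c,x_e\rangle\ge K/2]\le2^{-p}\le1/N$.

*All directions.* The points are independent given the graphs and $H$. So for a fixed $c$, the probability that at least $d$ points with $e\subseteq P$ satisfy $\langle c,x_e\rangle\ge K/2$ is at most $1/d!$.

Take a $D^{-1/2}$-net of the unit sphere with at most $(3\sqrt D)^d$ members. By (1), all points in any one ball of radius $r$ have inner product at least $K-1\ge K/2$ with a common net vector. Since $D\le d$, the failure probability is at most $(3\sqrt D)^d/d!=o(1)$. ∎

**Lemma 4.** *With high probability, $q(X^0)=0$, $q(X^3)\ge M$, and both databases have $\beta$-smooth sensitivity at most $N^{9a}$.*

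*Proof.* We first determine adjacency. Call the guards and zero vectors *central*. There are at least $N/2$ of them, and they are mutually adjacent because their norms are at most $K$.

By (1), adjacent points have inner product at least $D/2$. Given the graphs and one point, its inner product with another is a sum of $\ell R$ independent centered terms, each bounded by $\nu^2$. Hoeffding's inequality bounds the probability of adjacency by $\exp(-\ell R/8)$. Thus, with high probability, no two points are adjacent.

Also by (1), $x_e$ is adjacent neither to zero nor to a guard of any $u\notin e$.

With high probability every planted clique has at least $2K$ vertices. For $u\in e\setminus P$, guard $w_{u,t}$ is adjacent to $x_e$ whenever the signs $z$ on $A_u$ and $z'$ on $B_u$ in that block are all positive. This has probability $4^{-K}$, independently for each $t$. Since $R4^{-K}=K^2$, fewer than $k$ guards of $u$ succeed with probability at most $\exp(-K^2/8)=n^{-\omega(1)}$. So, with high probability, every $u\in e\setminus P$ supplies at least $k$ guards adjacent to $x_e$, for every $e$.

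The outliers are then exactly the points with $e\subseteq P$. This proves the claims about the counts.

Now change at most $T$ records of either database, arbitrarily in $\mathbb R^d$. Consider the unchanged records.

- Central records remain inliers.
- An outlier that becomes an inlier must be adjacent to a new record. By Lemma 3, there are at most $Td$ of these.
- If an inlier $x_e$ becomes an outlier, every $u\in e\setminus P$ must have had a guard changed. At most $T$ vertices $u$ are affected, so Lemma 1(3) leaves fewer than $n$ such points.

The count changes by at most $T+Td+n$. Hence every database at distance less than $T$ has local sensitivity at most $2(T+Td+n)\le n^7\le N^{9a}$. Databases at distance at least $T$ contribute at most $N\exp(-\beta T)\le1$ to the smooth sensitivity, since $\beta T=\Omega(n^{\xi/12}/\ln^2n)$. ∎

### 4.4 Proof of Theorem 1

Suppose that $\mathcal A$ is efficient, private and $(\beta,N^{9a},N^{\kappa-\eta})$-accurate.

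Place independent copies of $X^1$ in $m$ disjoint subspaces, so that record $i$ is the concatenation of their $i$th records. Let $I_j\subseteq[nR]$ index the guards of the hidden set in copy $j$. Independently for each $j$, draw $\theta_j\in(0,1)$ with density $1/(\pi\sqrt{\theta(1-\theta)})$. For each $i\in I_j$, draw an independent bit $b_{ij}$ with mean $\theta_j$. If $b_{ij}=1$, replace record $i$ by zero within subspace $j$.

Call the result $X$, and define
$$\chi_j=\mathbf 1[\mathcal A_j(X)>M/2],\qquad g_j(\theta)=\Pr[\chi_j=1\mid\theta_j=\theta].$$
Each $g_j$ is a polynomial. At $\theta=0$ subspace $j$ has distribution $X^1$, and at $\theta=1$ it has distribution $X^2$.

**Accuracy forces correlation.** Consider the following efficient test for a database with one subspace. Choose $j$ uniformly, put the given database in subspace $j$, sample the other subspaces as above, and output $\chi_j$. Finite-precision sampling changes its acceptance probability by $o(1)$.

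We have $M/2>N^{\kappa-\eta}$. By Lemma 4, the test accepts $X^0$ with probability at most $1/3+o(1)$, and it accepts $X^3$ with probability at least $2/3-o(1)$. Lemma 2 now gives
$$\frac1m\sum_j\big(g_j(1)-g_j(0)\big)\ge\frac13-o(1).$$

Put $Z_{ij}=(b_{ij}-\theta_j)/\sqrt{\theta_j(1-\theta_j)}$ for $i\in I_j$, and $Z_{ij}=0$ otherwise. Let $V_i=\sum_j\chi_jZ_{ij}$. Differentiating the product Bernoulli probabilities gives
$$\mathbb E\Big[\chi_j\sum_iZ_{ij}\ \Big|\ \theta_j=\theta\Big]=g_j'(\theta)\sqrt{\theta(1-\theta)}.$$
Integrating against the density of $\theta_j$ and summing over $j$, we obtain
$$\sum_{i\le nR}\mathbb EV_i\ge\Big(\frac1{3\pi}-o(1)\Big)m. \tag{3}$$

**Privacy limits correlation.** Fix $i\le nR$ and let $\mu_i=\sum_j\Pr[i\in I_j]$. Define $V_i'$ like $V_i$, but run the mechanism with record $i$ replaced by zero in all subspaces.

Given the copies of $X^1$ and all the $\theta_j$, the variables $Z_{ij}$ are independent and centered, and they are independent of this new output. So $\mathbb EV_i'=0$ and $\mathbb E(V_i')^2\le\mu_i$. The positive and negative parts of $V_i'$ therefore have the same mean, which is at most $\sqrt{\mu_i}/2$.

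Next fix everything except the coins of $\mathcal A$. Then $V_i$ and $V_i'$ are the same function of the outputs on two databases at distance at most one. This function is bounded by $\sum_j|Z_{ij}|$, whose expectation is at most $m$. Integrating the privacy inequality over level sets and then averaging gives
$$\mathbb E(V_i)_+\le e^\epsilon\,\mathbb E(V_i')_++\delta m,\qquad \mathbb E(V_i)_-\ge e^{-\epsilon}\,\mathbb E(V_i')_--\delta m.$$
Hence $\mathbb EV_i\le2\epsilon\sqrt{\mu_i}+2\delta m$.

Finally, $\sum_i\mu_i\le mRn^{1-\xi}$ and $\sqrt m/\epsilon\ge N^a\ge n^{1-\xi/3}$. By Cauchy–Schwarz,
$$\frac1m\sum_{i\le nR}\mathbb EV_i\le\frac{2\epsilon}{\sqrt m}Rn^{1-\xi/2}+2\delta nR\le2n^{-\xi/15}+o(1).$$
This contradicts (3). ∎

## 5 Efficient Counting with a Constant Budget

The notation introduced in this section is independent of Section 4.

**Theorem 2.** *Fix $\epsilon,\eta\in(0,1]$ and $\gamma\ge1$. Let $\delta=N^{-\gamma}$ and $\beta=\epsilon/(4(1+\ln(2/\delta)))$. There is an $(\epsilon,\delta)$-differentially private mechanism, running in polynomial time in every dimension, whose error on every $X$ is at most $N^\eta S^*_{q,\beta}(X)$ with probability $1-o(1)$.*

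For comparison with [1], take $N/(k+1)$ orthogonal vectors of length $r$ and repeat each $k+1$ times. Every record has degree $k$, and one ball of radius $r$ contains them all. The bound of [1, Theorem 6] is thus at least $N$. However, $t$ changes create at most $(k+1)t$ outliers, so the smooth sensitivity is $O(\log N)$.

### 5.1 The Mechanism

Set $L=\lceil4/\eta\rceil$, $\epsilon'=\epsilon/(2L)$ and $T=\lceil(12/\epsilon')\ln(1/\delta)\rceil$. Choose a constant $b>0$ such that $e^b$ is rational and $e^{2bT}\le N^{\eta/4}$. We assume that $N$ is large; for smaller $N$ the mechanism outputs zero.

For $Y\subseteq[N]$, let $q(Y)$ be the outlier count of the subdatabase indexed by $Y$. For $S\subseteq Y$, let $W_Y(S)$ consist of those $v\in Y\setminus S$ that are adjacent to some member of $S$ and to fewer than $k$ members of $Y\setminus S$. Put
$$\phi_Y(S)=|W_Y(S)|+N-|Y|.$$

Fix a scale $\Delta\ge N^{\eta/4}$. For an integer $j\ge0$, call $S$ a *$j$-violation* of $Y$ if $\phi_Y(S)>\Delta e^{b(|S|+j)}$. Call $Y$ *$j$-clean* if it has no $j$-violation. Since $\phi_Y\le N$, a violation has size at most $s_0=\lfloor(\ln N)/b\rfloor$. If $N-|Y|<T$, a violation is nonempty. Define
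$$\tau(X)=\min\big(\{T\}\cup\{N-|Y|+j:\ Y\text{ is }j\text{-clean}\}\big).$$
Let $Y(X)$ be a minimizing set if $\tau(X)<T$, and let $Y(X)=[N]$ otherwise.

> **Algorithm 1.** For $i=1,\dots,L$:
>
> 1. Set $\Delta=\lceil N^{i\eta/4}\rceil$, and compute $\tau(X)$ and $Y(X)$.
> 2. If $\tau(X)+\mathrm{Lap}(3/\epsilon')\le T/2$, output $q(Y(X))+\mathrm{Lap}(2\Delta e^{2bT}/\epsilon')$ and stop.
>
> If no round stops, output zero.

**Lemma 5.** *If $\mathrm{dist}(X,X')=1$, then $|\tau(X)-\tau(X')|\le3$. If both values are less than $T$, then $|q(Y(X))-q(Y(X'))|\le2\Delta e^{2bT}$.*

*Proof.* Let the databases differ at $i$, and let $Y$ be $j$-clean for $X$. If $i\notin Y$, it is also $j$-clean for $X'$. Otherwise, for every $S\subseteq Y\setminus\{i\}$,
$$\phi_{Y\setminus\{i\}}(S)\le\phi_Y(S\cup\{i\})+1\le\Delta e^{b(|S|+j+2)}.$$
So $Y\setminus\{i\}$ is $(j+2)$-clean for both databases. The first claim follows by symmetry.

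For the second, write $Y=Y(X)$, $Y'=Y(X')$ and $Z=(Y\cap Y')\setminus\{i\}$. Then $|Y\setminus Z|\le T$. Passing from $Y$ to $Z$ removes at most $T$ outliers, and every new outlier lies in $W_Y(Y\setminus Z)$. Thus $|q(Y)-q(Z)|\le\Delta e^{2bT}$. The same holds for $Y'$. ∎

### 5.2 Efficient Computation

Put $\mu=1-e^{-b}$. Minimality below is with respect to inclusion.

**Lemma 6.** *Given $j$ and $Y$ with $N-|Y|<T$, one can find a minimal $j$-violation, or determine that $Y$ is $j$-clean, in polynomial time.*

*Proof.* Call a record of $Y$ *light* if it is adjacent to at most $k+s_0$ members of $Y$. If there are no light records, then $Y$ is clean. Otherwise, let $\mathcal F$ consist of the sets $S\subseteq Y$ of size at most $s_0$ with the following property: for some distribution on light records, every $u\in S$ is adjacent to the sampled record with probability at least $\mu$.

Every minimal violation $S$ belongs to $\mathcal F$. Indeed, all members of $W_Y(S)$ are light. Those not adjacent to a given $u\in S$ lie in $W_Y(S\setminus\{u\})$. By minimality, the number adjacent to $u$ is therefore at least
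$$\phi_Y(S)-\phi_Y(S\setminus\{u\})>\mu\,\phi_Y(S)\ge\mu|W_Y(S)|.$$
So the uniform distribution on $W_Y(S)$ has the required property.

The family $\mathcal F$ is closed under taking subsets, and membership can be tested by linear programming. We can thus list it in order of size, in time polynomial in $N$ and $|\mathcal F|$, and return the first violation. It remains to bound $|\mathcal F|$.

Let $\mathcal E$ be the family of subsets of neighborhoods in $Y$ of light records. Then $|\mathcal E|\le N2^{k+s_0}$. Let $\mathcal F_s\neq\emptyset$ consist of the members of $\mathcal F$ of size $s$. For $S=\{u_1<\dots<u_s\}\in\mathcal F_s$, let $p_i(S)$ be the conditional probability of $u_i$ given $u_1,\dots,u_{i-1}$, under the uniform distribution on $\mathcal F_s$. Thus $\prod_ip_i(S)=1/|\mathcal F_s|$.

For a light record, let $J$ be the set of indices $i$ for which $u_i$ is adjacent to it. Under the distribution witnessing $S\in\mathcal F$, the mean of $\sum_{i\in J}\ln(1/p_i(S))$ is at least $\mu\ln|\mathcal F_s|$. Hence we can assign to $S$ a pair $(J,E)$ with
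$$E=\{u_i:i\in J\}\in\mathcal E,\qquad \prod_{i\notin J}p_i(S)\ge|\mathcal F_s|^{\mu-1}.$$

For a fixed pair $(J,E)$, these products sum to at most one. They are the probabilities of distinct outcomes of the process that copies $u_i$ from $E$ when $i\in J$ and samples it from its conditional distribution otherwise. So each pair is assigned to at most $|\mathcal F_s|^{1-\mu}$ sets. It follows that $|\mathcal F_s|\le(2^s|\mathcal E|)^{1/\mu}=N^{O(1)}$. ∎

**Lemma 7.** *The value $\tau(X)$ and a set $Y(X)$ can be computed in polynomial time.*

*Proof.* Let $S$ be a minimal $j$-violation of $Y$, let $Y^*\subseteq Y$ be $j$-clean, and put $A=S\cap Y^*$. A member of $W_Y(S)\cap Y^*$ lies in $W_{Y^*}(A)$ if it is adjacent to a member of $A$. Otherwise it lies in $W_Y(S\setminus A)$. Therefore
$$\phi_Y(S)\le\phi_{Y^*}(A)+|W_Y(S\setminus A)|.$$

Since $Y^*$ is clean, this rules out $A=S$. If $A\ne\emptyset$, minimality of $S$ also gives
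$$e^{b|S|}<e^{b|A|}+e^{b(|S|-|A|)}.$$
Dividing by $e^{b|S|}$ yields $e^{-b|A|}>\mu$. In all cases, then, $|A|\le h:=\lceil\ln(1/\mu)/b\rceil$. So any $\min(|S|,h+1)$ members of $S$ include one outside $Y^*$.

For each $j<T$, run a search of depth less than $T$ starting from $[N]$. At a set that is not $j$-clean, find a minimal violation $S$ by Lemma 6. Choose $\min(|S|,h+1)$ of its members, and branch on which one to delete.

For every $j$-clean $Y^*$ with $N-|Y^*|<T$, some branch always contains $Y^*$. That branch ends at a $j$-clean set that is at least as large. Each search has $O((h+1)^T)=N^{O(1)}$ nodes, and the best pair $(Y,j)$ found determines $\tau(X)$. ∎

### 5.3 Proof of Theorem 2

Lemma 7 gives the running time.

**Privacy.** Consider one round on two databases at distance one. If both values of $\tau$ are less than $T$, Lemma 5 and the Laplace mechanism bound the privacy loss by $2\epsilon'$. Otherwise both values are at least $T-3$. On each database the round then stops with probability at most $e^{\epsilon'}\delta^2\le\delta/L$. Each round is thus $(2\epsilon',\delta/L)$-differentially private, and composition gives $(\epsilon,\delta)$.

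**Accuracy.** Write $\sigma=S^*_{q,\beta}(X)$. Since $\beta=O(1/\log N)$, every database within distance $O(\log N)$ of $X$ has local sensitivity $O(\sigma)$.

Also $\sigma=\Omega(1)$, because at most $k$ replacements suffice to change the count. If there is an inlier, move it far away. If there is none, move $k$ records onto another record.

Let $|S|\le\max(T,s_0)$, and choose a set $B$ of $k|S|$ other indices. Form $X_1$ by moving all records of $S\cup B$ to isolated positions. Form $X_2$ by moving $k$ records of $B$ onto each member of $S$. Every outlier of $X_2$ is an outlier of $X_1$. Every member of $W_{[N]}(S)\setminus B$ is an outlier of $X_1$ but not of $X_2$. Hence
$$|W_{[N]}(S)|\le k|S|+q(X_1)-q(X_2)\le\Gamma,$$
where $\Gamma=C\sigma\ln N$ for a sufficiently large constant $C$.

In the first round with $\Delta\ge\min(\Gamma,N)$, the set $[N]$ is $0$-clean, so $\tau(X)=0$. With probability $1-o(1)$, the algorithm stops in that round or earlier, at a scale $\Delta=O(N^{\eta/4}\Gamma)$.

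The set $Y(X)$ always omits fewer than $T$ records, so $|q(Y(X))-q(X)|\le\max(T,\Gamma)$. The noise has scale $O(N^{\eta/2}\Gamma)$. The total error is therefore at most $N^\eta\sigma$ with probability $1-o(1)$. ∎

## 6 Conclusion

How far the method of [1] can be improved depends on the privacy budget available to each count. With a constant budget, polynomial time comes within any fixed power of $N$ of the smooth sensitivity. With a polynomially small budget, which arises when many subspaces are examined, it loses a factor of $N^{1/2-\eta}$ under Assumptions A and B, and $N^{1-\eta}$ under A and C.

The lower bound is conditional and needs dimension growing with $N$. The running-time exponent in Theorem 2 is large and depends on $\epsilon$, $\eta$ and $\gamma$. It remains open whether a single count at constant $\epsilon$ can be released efficiently within a polylogarithmic factor of the smooth sensitivity.
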